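# Half and No Less: Exact Forward Gradients versus Backpropagation in Small-Batch Finetuning of Generic Wide and Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated finetuning method SPRY (Panchal et al., 2024) has each client compute a Jacobian-vector product (`jvp`) in place of a gradient. Its authors ask whether a `jvp` can be made about half as expensive as backpropagation. We answer this in exact real arithmetic, for feedforward networks with $L$ frozen $n\times n$ layers, rank-one LoRA adapters and a cross-entropy head. A multiply-add costs one unit. Algorithms may branch, use $\exp$ and $\log$, and preprocess the frozen weights for free.

For almost every choice of frozen weights, we prove that every algorithm for the gradient costs at least $(2L-2)n^2-O(nL)$. This is nearly twice the number of weights, where classical parameter counting stops, and backpropagation matches it to within one layer. A `jvp` costs at least $Ln^2-O(nL)$, however the layers are split among clients. Known identities for thin matrix products attain $(1+o(1))Ln^2$ when the batch size and the number of tangents are $n^{o(1)}$. In this regime the optimal cost ratio tends to exactly $1/2$ as width and depth grow.

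For activations that are not piecewise affine and clients with $o(n^2)$ working memory, truncated backpropagation is also optimal to within one layer, even when only one layer is trained. The speedup is asymptotic and is not practical at current widths.

## 1 Introduction

Forward-mode automatic differentiation (AD) lets a small device finetune a large model without storing its activations. SPRY [1] builds a federated method on this fact. It freezes the model, attaches LoRA adapters [3], and divides the adapters among clients. Each client computes a derivative along a random tangent and forms a *forward gradient* [2].

The memory savings have not come with comparable time savings [1, 4, 5]. Backpropagation multiplies by each frozen matrix twice, once in each direction. Standard forward mode also multiplies twice, once for the activation and once for the tangent. Appendix C of [1] poses the open problem of reducing the cost of a `jvp` to almost half that of backpropagation.

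Three kinds of results bear on this problem. The cheap gradient principle [6, 7] bounds the cost of a gradient from above. Thin matrix multiplication [12–15] applies one matrix to several vectors cheaply. Parameter counting [8–10] shows that a function of $P$ generic weights needs about $P$ additions. None of these separates a `jvp` from a gradient. Both depend on the same $P$ weights, so an identity that speeds up one might also speed up the other.

In this paper, we prove that an exact gradient algorithm pays for the weights twice. We cut the algorithm at the first $\exp$ or $\log$ operation that reaches the top layer, in a sense made precise below. The part before the cut determines every frozen matrix except the last. By a theorem of Ax [11], the top-layer exponentials can be varied formally while everything before the cut stays fixed. The response of the gradient to this variation shows that the part after the cut determines every frozen matrix except the first. Each part therefore costs nearly $P=Ln^2$.

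Our contributions, for the networks of Section 2 with generic frozen weights, are as follows.

1. A lower bound of $(2L-2)n^2-O(nL)$ for the exact gradient, with no restriction on memory or on the organization of the computation.
2. A time-memory lower bound for the gradient of a single assigned layer, for activations that are not piecewise affine.
3. The leading cost $Ln^2$ of a `jvp` at batch size $n^{o(1)}$. The factor of one half proposed in [1] is thus asymptotically attainable against every gradient algorithm, and it cannot be improved.

## 2 Derivatives and Their Cost

This section fixes the model. Appendix A discusses related work.

**Network.** Let $L\ge2$. The matrices $W_1,\dots,W_L\in\mathbb R^{n\times n}$ are frozen, and the vectors $a_l,b_l\in\mathbb R^n$ are trainable. This is LoRA with rank one, the default in [1]. For a sample $x\in\mathbb R^n$, set

$$
h_0=x,\qquad A_l=W_l+b_la_l^{\top},\qquad z_l=A_lh_{l-1},\qquad h_l=\phi(z_l)\ \ (l<L),\qquad f=\ell(z_L).
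$$

The activation $\phi$ acts coordinatewise. On each of finitely many intervals it is given by a formula in $+,-,\times,\div,\exp,\log$, and at least one piece is nonconstant. At breakpoints, $\phi'$ has a fixed conventional value. We call $\phi$ *curved* if some piece is not affine. Thus ReLU is allowed, while tanh, sigmoid, SiLU and the tanh form of GELU are allowed and curved.

The head $\ell$ is one of the following.

- **(H1)** Softmax cross-entropy on the $n$ logits $z_L$. Here we put $C=1$.
- **(H2)** Softmax cross-entropy on the $C$ logits $H\tanh(z_L)$, where $H\in\mathbb R^{C\times n}$ is fixed and has no constant column.

Constants in $O(\cdot)$ depend only on $\phi$ and $C$, which we regard as fixed.

**Tasks.** A client is assigned a nonempty set $\mathcal A\subseteq\{1,\dots,L\}$ of layers, with lowest layer $j=\min\mathcal A$. Its input consists of all adapters and a batch of $\beta$ labelled samples, over which the loss is averaged.

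- $\mathrm{GRAD}(\mathcal A)$ asks for $\nabla_{a_l}f$ and $\nabla_{b_l}f$ for all $l\in\mathcal A$.
- $\mathrm{JVP}(\mathcal A)$ also receives $K\ge1$ tangents for these adapters, and asks for the $K$ directional derivatives.

**Algorithms.** An algorithm is a finite computation tree over $\mathbb R$ that is exactly correct on all inputs. It may use sign tests and the operations $+,-,\times,\div,\exp,\log$ and $uv\pm w$. Each operation costs one unit, and the cost of the algorithm is that of its most expensive execution.

An algorithm may contain arbitrary real constants, depending on $W=(W_1,\dots,W_L)$ in any way. Its *working memory* is the largest number of computed values held at one time. Inputs and constants are read-only and are not counted.

**Generic weights.** A real vector can be *recovered from $s$ numbers* if it is the output, at some point of $\mathbb R^s$, of a test-free sequence of these operations with rational constants. We call $W$ *generic* if it cannot be recovered from fewer than $Ln^2$ numbers. Lebesgue-almost every $W$ is generic (Lemma C.1).

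## 3 Forward Gradients at the Cost of Inference

In forward mode, the activation and the tangent reach a layer together. They can therefore share one encoded matrix product. The procedure has four steps.

**(1)** Once, before training, the server encodes each $W_l$ as $(1+o(1))n^2$ signed sums of its entries, using Lemma C.8.

**(2)** At layer $l$, the client uses this encoding to apply $W_l$ to all activations $h_{l-1}$ and tangents $\dot h_{l-1}$ at once.

**(3)** It adds the adapter terms and applies the activation:

$$
\dot z_l=W_l\dot h_{l-1}+b_l(a_l^\top\dot h_{l-1}+\dot a_l^\top h_{l-1})+\dot b_l(a_l^\top h_{l-1}),\qquad \dot h_l=\phi'(z_l)\odot\dot z_l .
$$

Here $\dot h_0=0$, and $\dot a_l=\dot b_l=0$ for $l\notin\mathcal A$.

**(4)** For each tangent, it returns the batch average of $\nabla\ell(z_L)^\top\dot z_L$.

**Proposition 3.1 (Upper Bounds).** *Let $n\to\infty$ with $\beta K=n^{o(1)}$. For every $W$:*

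- *$\mathrm{JVP}(\mathcal A)$ can be solved at cost $(1+o(1))Ln^2$ with working memory $O(\beta Kn)$.*
- *$\mathrm{GRAD}(\mathcal A)$ can be solved at cost $(1+o(1))(2L-j)n^2$ with working memory $O(\beta Ln)$.*

The encoding comes from Schönhage's identity [13], and we claim no novelty for it. The next section shows that no encoding lets the two passes of a gradient computation share their work in this way, beyond one layer.

## 4 Theoretical Analysis

We bound from below the cost of (a) a `jvp`, (b) a gradient with unlimited memory, and (c) a gradient with limited memory. All three bounds hold even if multiplications and divisions are free. The proofs are in Appendix C.

**Theorem 4.1 (Cost of a `jvp`).** *For generic $W$ and every nonempty $\mathcal A$, every algorithm for $\mathrm{JVP}(\mathcal A)$ costs at least*

$$
Ln^2-O(nL).
$$

**Discussion.** **(a)** *Splitting:* The bound does not depend on $\mathcal A$. In the cost model of [1, Table 3], a client's matrix-multiplication cost falls as the layers are spread over more clients. On these networks, no exact implementation can take it below one full forward pass. **(b)** *Number of tangents:* By Proposition 3.1, $K=n^{o(1)}$ tangents have the same leading cost as one. Averaging independent tangents divides the variance of a forward gradient by $K$.

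**Theorem 4.2 (Cost of a Gradient).** *For generic $W$, every algorithm for $\mathrm{GRAD}(\mathcal A)$ costs at least*

$$
\bigl(L-1+|\mathcal A\setminus\{L\}|\bigr)n^2-O(nL).
$$

*In particular, the gradient of all adapters costs at least $(2L-2)n^2-O(nL)$.*

**Discussion.** On one sample, ordinary backpropagation costs $(2L-1)n^2+O(nL)$. It is therefore optimal to within one layer. The theorem covers fast matrix multiplication, all orders of Jacobian accumulation, and algorithms that never form the activations. It is weaker for a client that holds only one low layer, which is the case addressed next.

**Theorem 4.3 (Cost of a Gradient under Splitting).** *Let $W$ be generic and $\phi$ curved. Every algorithm for $\mathrm{GRAD}(\mathcal A)$ with working memory $B$ costs at least*

$$
(L-1)n^2+(L-j)(n^2-B)-O(nL).
$$

**Discussion.** When $B=o(n^2)$, a client pays a second time for the layers above its own, although it trains none of them. Backpropagation stopped at layer $j$ matches this to within one layer.

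**Corollary 4.4 (Optimal Ratio).** *Fix $L\ge2$ and let $n\to\infty$, with $W$ generic and $\beta K=n^{o(1)}$. Let $T_{\rm jvp}$ be the least cost of $\mathrm{JVP}(\mathcal A)$, and let $T_{\rm grad}$ be the least cost of the gradient of all adapters. Then*

$$
\frac{L}{2L-1}-o(1)\ \le\ \frac{T_{\rm jvp}}{T_{\rm grad}}\ \le\ \frac{L}{2L-2}+o(1).
$$

This follows by dividing the bounds of Proposition 3.1 and Theorems 4.1 and 4.2.

## 5 Computation Costs

Table 1 applies the results to the client computations compared in [1].

**Table 1.** Leading cost in units of $n^2$, for fixed $L$, generic $W$ and $\beta K=n^{o(1)}$. The last row assumes curved $\phi$ and $o(n^2)$ working memory.

| Client computation | Standard AD ($\beta=1$) | Lower bound | Upper bound |
|---|---|---|---|
| $K$ `jvp`s (SPRY) | $L+K(L-j)$ | $L$ | $L$ |
| Gradient of all layers (FedAvg) | $2L-1$ | $2L-2$ | $2L-1$ |
| Gradient of assigned layers (FedAvgSplit) | $2L-j$ | $2L-j-1$ | $2L-j$ |

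For $L=32$, the optimal ratio against the full gradient lies asymptotically between $32/63$ and $32/62$. Against split gradients the gain is smaller. If $L$ clients hold one layer each, the ratio of their total optimal costs tends to $2/3$ as $n$ and then $L$ grow.

## 6 Conclusion

On generic wide and deep networks at small batch size, an exact `jvp` costs one forward pass and an exact gradient costs two. This settles the question of [1] in the arithmetic model for this regime. Half the cost of backpropagation is attainable, and no split of the layers or preprocessing of the weights does better.

## A Related Work

**Cost of Differentiation.** Baydin et al. [2] report speedups of up to two from forward gradients on small models. Later studies find forward-mode training slower than backpropagation [4, 5]. The cheap gradient principle [6, 7] gives upper bounds. Bolte et al. [17] relate the cost of many directional derivatives to matrix multiplication. Naumann [18] proves that optimizing Jacobian accumulation is NP-complete. Baldi and Sadowski [19] compare learning rules by the information they deliver per operation. We know of no earlier bound that determines the leading constant for the gradient of a deep network, or separates it from a `jvp`, among all exact algorithms.

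**Algebraic Lower Bounds.** The closest earlier lower bounds count parameters under free preprocessing, following Motzkin, Belaga and Winograd [8–10]. Lemma C.2 is Belaga's normalization with $\exp$ and $\log$ added. Lemma C.3 is a standard consequence of Ax's theorem and is closely related to Risch's structure theorem [20]. Differential algebra was applied to computations with $\exp$ and $\log$ in [21]. Charging separately for different time intervals is familiar from the information-transfer method [22]. Our contribution is a cut at which the same weights can be counted on both sides.

**Thin Matrix Products.** Brockett and Dobkin [12] showed that a product with dimensions $n,2,n$ needs only $n^2+o(n^2)$ multiplications. Uhlig [16] proved a related mass-production theorem for Boolean circuits. Lemma C.8 follows Coppersmith's use [14] of Schönhage's identity [13]. Counting only the products needed for selected outputs is also the idea behind [15].

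## B Limitations and Future Work

The lower bounds concern exact outputs and generic real weights. They do not cover approximate gradients, quantized weights, attention layers, or further primitives such as erf.

The lower bounds hold at every batch size, but we prove them tight only for $\beta=n^{o(1)}$. The experiments in [1] process hundreds to thousands of tokens per batch, and we do not determine the optimal ratio in that regime. The encoding also needs very large $n$, so we make no claim about wall-clock time.

We leave open the one-layer gap in Table 1, and whether Theorem 4.3 needs its memory term.

## C Proofs

### C.1 Basics

A *program* is a test-free sequence of operations, called *gates*, in which each multiply-add is split into two gates. A gate is *paid* if it is $+$, $-$, $\exp$ or $\log$. The number of paid gates in an execution is at most its cost.

A program is *rational* if its constants are rational. Rational programs can invert matrices. By the chain rule, they can also evaluate partial derivatives of any order of other rational programs. The length of a program used for recovery never matters. To *supply* a number means to add it to the inputs of such a program.

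**Lemma C.1.** *Almost every $W$ is generic. If $W$ is generic, then no $k$ of its matrices can be recovered from fewer than $kn^2$ numbers, and every $W_l$ is invertible.*

*Proof.* There are countably many rational programs. One with $s<Ln^2$ inputs is smooth on an open subset of $\mathbb R^s$, so its image in $\mathbb R^{Ln^2}$ is null. The second claim follows by supplying the other matrices. A singular matrix has a column that is a combination of the others, so it can be recovered from $n(n-1)+(n-1)<n^2$ numbers. ∎

**Notation.** Put $\alpha_l=a_l^\top h_{l-1}$, $\Phi_l=\operatorname{diag}\phi'(z_l)$ and $\delta=\nabla\ell(z_L)$. The chain rule gives

$$
J_L=I,\qquad J_{l-1}=J_lA_l\Phi_{l-1}\quad(2\le l\le L),\qquad g_l:=\nabla_{b_l}f=\alpha_lJ_l^\top\delta. \tag{1}
$$

**Reduction to a program.** Fix a generic $W$ and an algorithm for either task. Make all samples equal, fix the label, and set all tangents but one to zero. This leaves $m=O(nL)$ real inputs. We assume $n>C$, since otherwise the error terms absorb the bounds.

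Choose an open interval $I_\phi$, inside a nonconstant piece of $\phi$, on which $\phi$ and $\phi'$ have no zeros. If $\phi$ is curved, choose it so that $\phi''$ has no zeros either.

Consider the inputs for which all $\alpha_l\ne0$ and $z_l\in I_\phi^n$ for all $l<L$. They form an open set. It is nonempty: starting from $x\neq0$, choose each $a_l$ with $\alpha_l\ne0$, and then choose $b_l$ to place $z_l$ anywhere. Take an open ball $U$ in this set.

An analytic function on $U$ either vanishes identically or has constant nonzero sign on a smaller ball. After shrinking $U$ finitely many times, we may therefore assume the following.

- The algorithm follows one path on $U$. This path is a program $\Gamma$ with gates $1,\dots,T$.
- Each input and each gate value is either identically zero or nowhere zero on $U$.
- Every $A_l$, and hence every $J_l$, is invertible on $U$.

The next lemma says that a paid gate carries only one parameter.

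**Lemma C.2 (Normal Form).** *Take a block of consecutive gates of $\Gamma$, of which $s$ are paid. Divide the operands that come from outside the block, in any way, into "variables" and "coefficients". There is a rational program $\Gamma^\circ$, whose inputs are the variables and $s$ quantities $\theta=(\theta_1,\dots,\theta_s)$, such that on $U$:*

1. *Each gate value $u$ of the block equals $c_uu^\circ$ for a value $u^\circ$ of $\Gamma^\circ$.*
2. *Each $c_u$ and each $\theta_i$ is, up to sign, a product of integer powers of nonzero coefficients.*
3. *The $\exp$ and $\log$ gates of $\Gamma^\circ$ have the same arguments and values as those of the block.*

*Proof.* Write a variable $u$ as $1\cdot u$, a nonzero coefficient $c$ as $c\cdot1$, and a zero coefficient as $1\cdot0$. Proceed gate by gate. Products and quotients act separately on the two factors. At an addition or subtraction, write

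$$
c_uu^\circ\pm c_vv^\circ=c_u(u^\circ+\theta_iv^\circ),\qquad \theta_i=\pm c_v/c_u .
$$

At an $\exp$ or $\log$ gate with argument $u$, put $\theta_i=c_u$, apply the gate to $\theta_iu^\circ$, and give the result the multiplier $1$. ∎

### C.2 Varying the Exponentials

Let $\Gamma_0$ be the standard program on $U$ for all $z_l$, $h_l$ and $\Phi_l$. Its $\exp$ and $\log$ gates belong to layers below $L$, so they do not depend on $a_L$ or $b_L$.

Let $\Gamma_1$ be a continuation of $\Gamma_0$ that computes the $n$ values $e^{z_{L,i}}$, then $\delta$, and then the gradient. For (H2), it computes $\tanh z_{L,i}$ as a rational function of $e^{z_{L,i}}$. These two programs serve only in the analysis.

Consider the concatenation of $\Gamma_0$, $\Gamma$ and $\Gamma_1$. Let $\mathcal M$ be the fraction field of the analytic functions on $U$. Let $F\subseteq\mathcal M$ be the field generated over $\mathbb R$ by the inputs and all gate values.

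The *exponent* of an $\exp$ gate is its argument, and the exponent of a $\log$ gate is its value. In both cases the exponent $y$ satisfies $y,e^y\in F$. Let $V$ be the $\mathbb Q$-span of $\mathbb R$ and all exponents.

A *derivation* is an additive map $D$ with $D(uv)=uDv+vDu$. We use the following published result.

**Ax's theorem** [11, Theorem 3]. *Let a field of characteristic zero carry derivations $\partial_1,\dots,\partial_m$ with common kernel $k$. Let $y_1,\dots,y_r$ and nonzero $t_1,\dots,t_r$ satisfy $\partial_pt_i=t_i\partial_py_i$ for all $p,i$. If the $y_i$ are $\mathbb Q$-linearly independent modulo $k$, then*

$$
\operatorname{trdeg}_k k(y_1,\dots,y_r,t_1,\dots,t_r)\ge r+\operatorname{rank}(\partial_py_i).
$$

**Lemma C.3.** *Let $\lambda:V\to\mathbb Q$ be $\mathbb Q$-linear and zero on $\mathbb R$. There is a derivation $D$ of $F$ that kills $\mathbb R$ and every input, and satisfies*

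$$
D(e^y)=e^y\bigl(Dy+\lambda(y)\bigr)\qquad\text{for every exponent }y. \tag{2}
$$

*Proof.* Call an $\exp$ or $\log$ gate *new* if its exponent is outside the $\mathbb Q$-span of $\mathbb R$ and the earlier exponents. Let $y_1,\dots,y_r$ be the exponents of the new gates. Any other exponent satisfies

$$
y=c+\sum_iq_iy_i,\qquad e^y=e^c\prod_i(e^{y_i})^{q_i}, \tag{3}
$$

where $c\in\mathbb R$, $q_i\in\mathbb Q$, and only earlier gates occur. So every gate value, except possibly that of a new gate, is algebraic over the field generated before it.

We claim that $\operatorname{trdeg}_{\mathbb R}F\ge m+r$. Let $\rho$ be the rank over $\mathcal M$ of the Jacobian of $(y_i)$. Apply Ax's theorem to $\mathcal M$ with the ordinary partial derivatives, whose common kernel is $\mathbb R$. It shows that the $y_i$ and $e^{y_i}$ generate a field $F'$ of transcendence degree at least $r+\rho$.

Choose $m-\rho$ input coordinates that complete this Jacobian to rank $m$. For each chosen coordinate, some $\mathcal M$-linear combination of partial derivatives sends it to $1$, while killing the other chosen coordinates and all $y_i$. This combination also kills $F'$. In characteristic zero, a derivation that kills a field kills every element algebraic over it. The chosen coordinates are therefore algebraically independent over $F'$, which proves the claim.

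It follows that the value of every new gate is transcendental over the field generated before it. Start with $D=0$ on the field generated over $\mathbb R$ by the inputs, and extend $D$ gate by gate. At a new gate, its derivative may be prescribed freely, and we choose it to satisfy (2). At any other gate the extension is algebraic, so $D$ extends uniquely. For an exponent as in (3), we then have

$$
\frac{D(e^y)}{e^y}-Dy=\sum_iq_i\lambda(y_i)=\lambda(y).\qquad∎
$$

Rule (2) differs from the usual chain rule only by rational constants. Hence $D$ can be propagated through a program using rational expressions in the values of that program.

### C.3 The Cut

For $0\le t\le T$, let $V_t$ be the $\mathbb Q$-span of $\mathbb R$, the exponents of $\Gamma_0$, and the exponents among the first $t$ gates of $\Gamma$. Define

$$
Z_t=\{q\in\mathbb Q^n:\ q^\top z_L\in V_t\}.
$$

**Lemma C.4.** *There are an invertible diagonal matrix $\Delta\in F^{n\times n}$ and a matrix $\Psi\in F^{n\times C}$ with the following property. For every $t$ and every $\mu\in\mathbb Q^n$ orthogonal to $Z_t$, some derivation $D_\mu$ from Lemma C.3 kills the values of $\Gamma_0$ and of the first $t$ gates of $\Gamma$, and satisfies*

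$$
D_\mu g_l=\alpha_lJ_l^\top(\Delta\mu+\Psi\nu_\mu)\qquad(1\le l\le L) \tag{4}
$$

*for some $\nu_\mu\in F^C$.*

*Proof.* Set $\lambda=0$ on $V_t$ and $\lambda(z_{L,i})=\mu_i$. This is consistent because $\mu\perp Z_t$. Extend $\lambda$ linearly to $V$, and take $D_\mu$ from Lemma C.3.

By induction using (2), $D_\mu$ kills the stated values. In particular it kills $z_L$, $\alpha_l$ and $J_l$, while $D_\mu e^{z_{L,i}}=\mu_ie^{z_{L,i}}$. By (1), it remains to compute $D_\mu\delta$. Let $p$ be the softmax vector and $o$ the one-hot label.

For (H1), $\delta=p-o$, so

$$
D_\mu\delta=\operatorname{diag}(p)\mu-p\,(p^\top\mu).
$$

Take $\Delta=\operatorname{diag}(p)$ and $\Psi=p$.

For (H2), $\delta=\Psi(p-o)$ with $\Psi=\operatorname{diag}(\tanh'z_L)H^\top$. Thus

$$
D_\mu\delta=\Delta\mu+\Psi D_\mu p,\qquad \Delta_{ii}=\tanh''(z_{L,i})\,\bigl(H^\top(p-o)\bigr)_i .
$$

The derivative of the last factor with respect to $\tanh z_{L,i}$ is the variance of column $i$ of $H$ under $p$, which is positive. So $\Delta_{ii}$ is a nonzero analytic function of $z_L$. Since $\partial z_L/\partial b_L=\alpha_LI$, the values of $z_L$ on $U$ fill an open set. Hence $\Delta_{ii}\ne0$ in $F$. ∎

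Shrink $U$ once more so that $\Delta$ is invertible at every point. This changes no identity between analytic functions.

**Lemma C.5.** *For either task, $Z_0=\{0\}$ and $\dim Z_T\ge n-C$.*

*Proof.* Elements of $V_0$ do not depend on $a_L$. On the other hand,

$$
\frac{\partial^2(q^\top z_L)}{\partial b_{L,i}\,\partial a_{L,k}}=q_i\,h_{L-1,k}, \tag{5}
$$

and $h_{L-1,k}\ne0$. Hence $Z_0=\{0\}$.

Now let $\mu\perp Z_T$. Then $D_\mu$ kills every output of $\Gamma$. For GRAD, this gives $D_\mu g_j=0$. For JVP, it gives

$$
\sum_{l\in\mathcal A}\bigl(\dot b_l^\top D_\mu g_l+\dot a_l^\top D_\mu\nabla_{a_l}f\bigr)=0 .
$$

The coefficients of the tangents here are obtained by propagating $D_\mu$ through $\Gamma_0$ and $\Gamma_1$, so they do not depend on the tangents. Again $D_\mu g_j=0$.

By (4), $\mu$ lies in the column space of $\Delta^{-1}\Psi$, which has dimension at most $C$ over $F$. Rational vectors that are independent over $\mathbb Q$ are independent over $F$. So $\dim Z_T^\perp\le C$. ∎

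The *cut* is the least $\tau$ with $Z_\tau\ne\{0\}$. Gate $\tau$ is an $\exp$ or $\log$ gate. Let $s_1$ count the paid gates among $1,\dots,\tau$, and let $s_2$ count those among $\tau,\dots,T$. Then

$$
\text{cost}\ \ge\ s_1+s_2-1. \tag{6}
$$

### C.4 Before the Cut

**Lemma C.6.** *Let $t\ge\tau$. Apply Lemma C.2 to gates $1,\dots,t$, with the inputs as variables and the constants as coefficients, so that $\theta$ is a real vector. Then $W_1,\dots,W_{L-1}$ can be recovered from $\theta$ and $O(nL)$ further numbers. In particular,*

$$
s_1\ge(L-1)n^2-O(nL). \tag{7}
$$

*Proof.* Take $q\in Z_\tau$ with some $q_i\ne0$. Write $q^\top z_L=u+u_0$, where $u_0\in V_0$ and $u$ is a rational linear combination of exponents of the first $\tau$ gates. By Lemma C.2, a rational program computes $u$ from the inputs and $\theta$. Since $u_0$ does not depend on $a_L$, equation (5) gives

$$
h_{L-1,k}=\frac1{q_i}\,\frac{\partial^2u}{\partial b_{L,i}\,\partial a_{L,k}}.
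$$

So a rational program computes $h_{L-1}$ and its derivatives from the inputs and $\theta$.

Define the invertible matrices $E_{L-1}=\Phi_{L-1}$ and $E_{l-1}=E_lA_l\Phi_{l-1}$ for $1\le l\le L-1$, with $\Phi_0=I$. Then

$$
\frac{\partial h_{L-1}}{\partial b_l}=\alpha_lE_l\quad(1\le l\le L-1),\qquad \frac{\partial h_{L-1}}{\partial x}=E_0 .
$$

Supply a point of $U$ and the values of all $\alpha_l$ and $\Phi_l$ there. These are $O(nL)$ numbers. We obtain every $E_l$ at that point, and then

$$
W_l=E_l^{-1}E_{l-1}\Phi_{l-1}^{-1}-b_la_l^\top\qquad(1\le l\le L-1).
$$

Taking $t=\tau$ and applying Lemma C.1 gives (7). ∎

**Proof of Theorem 4.1.** Apply Lemma C.6 with $t=T$. The length of $\theta$ is at most the cost. Having recovered $W_1,\dots,W_{L-1}$, supply the $O(1)$ constants in the formula for $\phi$. We can now evaluate all exponents of $\Gamma_0$ and $\Gamma$, with their derivatives.

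For $q\in Z_T$, the function $q^\top z_L$ is a constant plus a rational combination of these exponents. We therefore obtain its derivative in $x$, which is $q^\top A_LE_0$, and from this $q^\top W_L$. By Lemma C.5, this works for $n-C$ independent rational vectors $q$. Supplying $C$ suitable rows of $W_L$ determines the rest of it.

Thus $W$ is recovered from $\text{cost}+O(nL)$ numbers. Genericity gives the bound. ∎

### C.5 After the Cut

In this subsection, $\Gamma$ solves $\mathrm{GRAD}(\mathcal A)$.

**Lemma C.7.** *Apply Lemma C.2 to gates $\tau,\dots,T$, with any division into variables and coefficients. Let $l\in\mathcal A$ and $\xi\in U$. Then $J_l(\xi)$ can be recovered from the values at $\xi$ of the variables and of $\theta$, together with $O(n)$ further numbers.*

*Proof.* We have $Z_{\tau-1}=\{0\}$. So Lemma C.4, with $t=\tau-1$, gives derivations $D_1,\dots,D_n$ for the standard basis vectors $\mu$.

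Each $D_k$ kills all operands from outside the block, and hence kills $\theta$ and every multiplier $c_u$. Thus $D_ku=c_uD_ku^\circ$. By (2) and part 3 of Lemma C.2, a rational program computes every $D_ku^\circ$ from the variables and $\theta$. The same $\theta$ serves for all $k$, because only the rational constants $\lambda(y)$ depend on $k$.

Each of the $n$ entries of $g_l$ is either a gate value of the block or is killed by every $D_k$. Supplying at most $n$ multipliers therefore gives the matrix with columns $(D_kg_l)(\xi)$.

By (4), this matrix is the value of $\alpha_lJ_l^\top\Delta$ at $\xi$ plus a matrix of rank at most $C$. Supply the latter in factored form, using $2Cn$ numbers. Supply also $\alpha_l(\xi)$ and the diagonal of $\Delta(\xi)$, and solve for $J_l(\xi)$. ∎

**Proof of Theorem 4.2.** Declare every outside operand to be a coefficient, and fix $\xi\in U$. There are then no variables. By Lemma C.7, all $J_l(\xi)$ with $l\in\mathcal A$ are recovered together from $s_2+O(nL)$ numbers.

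Supply $J_l(\xi)$ for each $l<L$ outside $\mathcal A$. Supply also $\xi$ and all $\Phi_l(\xi)$. By (1),

$$
W_l=J_l^{-1}J_{l-1}\Phi_{l-1}^{-1}-b_la_l^\top\qquad(2\le l\le L). \tag{8}
$$

So $W_2,\dots,W_L$ are recovered, and Lemma C.1 gives

$$
(L-1)n^2\le s_2+\bigl(L-1-|\mathcal A\setminus\{L\}|\bigr)n^2+O(nL).
$$

Hence $s_2\ge|\mathcal A\setminus\{L\}|\,n^2-O(nL)$. Combine this with (6) and (7). ∎

At a single point, $J_j$ contains only $n^2$ numbers. With bounded memory, however, one vector $\theta$ must produce $J_j$ at many points. These values together reveal the individual layers.

**Proof of Theorem 4.3.** For $j=L$, use (7). Suppose that $j<L$.

In Lemma C.7, take the constants as coefficients. Take as variables the inputs and the earlier gate values used by the block. There are at most $B$ such gate values, since all are in memory just before gate $\tau$. Now $\theta\in\mathbb R^{s_2}$ is the same at every point of $U$.

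Fix $\xi_0\in U$. For each $l$ with $j<l<L$, choose a nearby point $\xi_l\in U$ as follows. Change $b_l$ to move $z_l$ slightly, and change $b_{l+1}$ to restore $z_{l+1}$. This is possible because $\alpha_l,\alpha_{l+1}\ne0$. All pre-activations other than $z_l$ keep their values. Since $\phi''\ne0$ on $I_\phi$, we can arrange that the diagonal matrix

$$
\Lambda_l=\Phi_l(\xi_0)^{-1}\Phi_l(\xi_l)
$$

has distinct diagonal entries.

Each $\xi_l$ differs from $\xi_0$ in at most $2n$ coordinates. By Lemma C.7, the values of $J_j$ at these $L-j$ points, including $\xi_0$, are recovered together from

$$
s_2+(L-j)B+O(nL) \tag{9}
$$

numbers.

Consider the product $J_j=A_L\Phi_{L-1}\cdots A_{j+1}\Phi_j$. Moving from $\xi_0$ to $\xi_l$ multiplies $\Phi_l$ by $\Lambda_l$. It also changes each of $A_l$ and $A_{l+1}$ by a matrix of rank at most one. Therefore

$$
J_j(\xi_l)J_j(\xi_0)^{-1}=M_l+R_l,\qquad M_l=J_l(\xi_0)\Lambda_lJ_l(\xi_0)^{-1},\qquad \operatorname{rank}R_l\le2 .
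$$

Supply $R_l$ in factored form and the diagonal entries $\lambda_1,\dots,\lambda_n$ of $\Lambda_l$. This takes $5n$ numbers and yields $M_l$. The matrix

$$
\prod_{k\ne i}\frac{M_l-\lambda_kI}{\lambda_i-\lambda_k}
$$

has rank one, and its range is spanned by column $i$ of $J_l(\xi_0)$. Pick a nonzero column of it and supply one scale factor. Doing this for every $i$ recovers $J_l(\xi_0)$.

With $O(nL)$ numbers beyond (9), we thus obtain $J_l(\xi_0)$ for all $j\le l\le L$, and then $W_{j+1},\dots,W_L$ from (8). Lemma C.1 gives

$$
s_2\ge(L-j)(n^2-B)-O(nL).
$$

Combine this with (6) and (7). ∎

### C.6 Upper Bounds

We include a proof of the following consequence of Schönhage's identity for completeness.

**Lemma C.8.** *A fixed $n\times n$ matrix can be applied to $r=n^{o(1)}$ vectors at cost $(1+o(1))n^2$, using $(1+o(1))n^2$ stored constants and $O(rn)$ working memory.*

*Proof.* **The identity.** Let $\Omega=\{0,1,2\}^2\cup\{*\}$. For $i\in\{0,1,2\}$ and $\kappa=(s,t)\in\{1,2\}^2$, define functions on $\Omega$ by

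$$
\begin{aligned}
X_i(u,v)&=[u=i], & X_i(*)&=1,\\
Y_i(u,v)&=[v=i], & Y_i(*)&=1,\\
X'_\kappa(u,v)&=([u=s]-[u=0])\,[v=t], & X'_\kappa(*)&=0,\\
Y'_\kappa(u,v)&=[u=s]\,([v=t]-[v=0]), & Y'_\kappa(*)&=0 .
\end{aligned}
$$

Let $\chi$ equal $1$ on the grid and $-1$ at $*$. Summing over $\Omega$ gives

$$
\sum\chi X_iY_{i'}=\sum\chi X_iY'_\kappa=\sum\chi X'_\kappa Y_i=0,\qquad \sum\chi X'_\kappa Y'_{\kappa'}=[\kappa=\kappa']. \tag{10}
$$

Put $N=\lfloor\log_{32}n\rfloor$ and $k=\lceil\log_4r\rceil=o(N)$. Let $S$ range over the $k$-subsets of $\{1,\dots,N\}$. Let $\mathbf i,\mathbf j$ range over $\{0,1,2\}^{S^c}$, and let $\boldsymbol\kappa$ range over $(\{1,2\}^2)^k$. Define three tensor products on $\Omega^N$.

- $X_{S,\mathbf i,\boldsymbol\kappa}$ has the factors $X'_{\kappa_1},\dots,X'_{\kappa_k}$ at the positions of $S$, in order, and $X_{i_p}$ at each $p\notin S$.
- $Y_{S,\mathbf j,\boldsymbol\kappa}$ is defined in the same way from $Y'$ and $Y$.
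- $\chi_{S,\mathbf i,\mathbf j}$ has the factor $\chi$ at the positions of $S$, and the indicator of $(i_p,j_p)$ at each $p\notin S$.

Then

$$
\sum_{\omega\in\Omega^N}\bigl(\chi_{S,\mathbf i,\mathbf j}\,X_{S',\mathbf i',\boldsymbol\kappa}\,Y_{S'',\mathbf j',\boldsymbol\kappa'}\bigr)(\omega)=[S=S'=S'',\ \mathbf i=\mathbf i',\ \mathbf j=\mathbf j',\ \boldsymbol\kappa=\boldsymbol\kappa']. \tag{11}
$$

Indeed, the sum factors over positions. By (10), it vanishes unless $S\subseteq S'\cap S''$, which forces the three sets to be equal. The individual factors then give the remaining equalities.

**One group of tiles.** Put $w=8^N$, $q=3^{N-k}$ and $G=\binom Nk$. Take $G$ square tiles indexed by $S$, each a $q\times q$ array of $w\times w$ blocks $M_{S,\mathbf i,\mathbf j}$. Each tile is to be applied to $4^k$ vectors with blocks $x_{S,\mathbf j,\boldsymbol\kappa}\in\mathbb R^w$. Precompute $\widehat M_\omega$, and at run time compute $p_\omega$, where

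$$
\widehat M_\omega=\sum_{S,\mathbf i,\mathbf j}\chi_{S,\mathbf i,\mathbf j}(\omega)M_{S,\mathbf i,\mathbf j},\qquad p_\omega=\widehat M_\omega\sum_{S,\mathbf j,\boldsymbol\kappa}Y_{S,\mathbf j,\boldsymbol\kappa}(\omega)\,x_{S,\mathbf j,\boldsymbol\kappa}.
$$

By (11), the required output blocks are

$$
\sum_\omega X_{S,\mathbf i,\boldsymbol\kappa}(\omega)\,p_\omega=\sum_{\mathbf j}M_{S,\mathbf i,\mathbf j}\,x_{S,\mathbf j,\boldsymbol\kappa}.
$$

The matrix $\widehat M_\omega$ is zero unless $\omega$ has at most $k$ stars. Comparing consecutive terms, the number of such strings is

$$
\sum_{i\le k}\binom Ni9^{N-i}\le\frac{Gq^2}{1-9k/(N-k+1)}=(1+o(1))Gq^2 .
$$

By the binomial theorem, $Gq4^k\le7^N$. So each string costs at most $w^2+2\cdot7^Nw=(1+o(1))w^2$. The cost of the group is therefore $1+o(1)$ times its area $Gq^2w^2$, and the same bound holds for its stored constants.

**The whole matrix.** Cut the matrix into tiles of side $qw$ and collect them into groups of $G$, padding with zeros where needed. Since $Gq^2\le10^N$ and $n\ge32^N$, the padded area is at most

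$$
(n+qw)^2+Gq^2w^2\le(n+24^N)^2+640^N=(1+o(1))n^2 .
$$

Processing one string at a time needs $O(w)=O(n)$ memory beyond the input and output vectors. ∎

**Proof of Proposition 3.1.** For JVP, use Lemma C.8 with $r=\beta(K+1)$ in step (2) of Section 3. All other run-time work costs $O(\beta KnL)=o(Ln^2)$, and only the vectors of the current layer are kept.

For GRAD, run backpropagation and stop at layer $j$. Apply Lemma C.8 with $r=\beta$ to $W_1,\dots,W_L$ and to $W_L^\top,\dots,W_{j+1}^\top$. These are $2L-j$ products. The remaining work and the stored activations are both $O(\beta nL)$. ∎
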